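# Mode Masses in High-Dimensional Gaussian Mixture Kalman Inversion: Double Counting, a Quadratic Sample Threshold, and a Dimension-Free Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether Gaussian Mixture Kalman Inversion (GMKI) gives a posterior mode its correct mass when several mixture components settle on it. The answer depends on the dimension $d$ and on the number $J$ of Monte Carlo samples in the exploration step. We consider well separated, nearly Gaussian modes and start the algorithm at the correct answer.

If $d\ll J\ll d^2$, every component keeps an accurate mean and covariance, yet the mass of each mode becomes multiplied by the number of components on it. If $J$ is of order $d^2$, the masses follow an explicit deterministic recursion with three auxiliary scalars per mode. The bias changes sign across this range. In particular, if one mode holds one component and another holds several, the masses remain correct if and only if $J\gg d^2$.

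Replacing the samples by a positive quadrature rule of degree two with at most $d(d+1)/2$ nodes leaves the correct answer linearly unstable. However, an integration by parts removes the bias with a sample size that may grow arbitrarily slowly with $d$. It requires no derivatives or additional evaluations of the forward model.

*Keywords*: Bayesian Inverse Problems, Multimodal, Kalman Methodology, Gaussian Mixtures, High-Dimensional Limits.

## 1. Introduction

This paper studies how GMKI divides probability among the modes of a high-dimensional posterior. Subsections 1.1 and 1.2 give the setting and the question, and subsection 1.3 explains the mechanism behind the answer. The results are listed in subsection 1.4 and compared with earlier work in subsection 1.5. Subsection 1.6 outlines the remainder.

### 1.1. Context

Consider the recovery of $\theta\in\mathbb R^d$ from $y=\mathcal G(\theta)+\eta$, with noise $\eta\sim\mathcal N(0,\Sigma_\eta)$ and prior $\mathcal N(\theta_0,\Sigma_0)$. The posterior is
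$$
\rho_{\rm post}\propto e^{-\Phi_R},\qquad \Phi_R=\tfrac12|g|^2,\qquad 
g(\theta)=\begin{bmatrix}\Sigma_\eta^{-1/2}(\mathcal G(\theta)-y)\\ \Sigma_0^{-1/2}(\theta-\theta_0)\end{bmatrix}.
$$
Chen, Huang, Huang, Reich and Stuart [1] introduced GMKI to approximate it by a mixture of $K$ Gaussians. With time step $h\in(0,1)$, the method alternates exploration, $\rho\mapsto\rho^{1-h}$, and exploitation, $\rho\mapsto\rho\,e^{-h\Phi_R}$. Exploration is approximated by moment matching with $J$ samples per component, and exploitation by a Kalman update. The theory in [1] concerns continuous time and exact integrals.

### 1.2. Guiding Motivations

The number of modes is rarely known, so one uses spare components, and some of them end up sharing a mode. The answer should not depend on how they are distributed.

The Navier–Stokes experiment in [1, Section 6.3] suggests that it does. There $d=128$, $J=1000$ and $K=3$. The two modes are mirror images and therefore have equal mass. One component finds the first mode and two find the second, so the weights should be near $(\frac12,\frac14,\frac14)$. In [1, Figure 7], all three hover near $\frac13$. This discrepancy is not discussed in [1], and it leads to our question:

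*When do components on the same mode share its mass, and when does each claim all of it?*

### 1.3. Key Ingredients of the Analysis

Apart from normalization, components interact only through their responsibilities $r_k=w_k\mathcal N(m_k,C_k)/\rho$. Two identical components of equal weight have $r_k=\frac12$, and this is what halves their equilibrium weights.

A sample covariance has relative error $\sqrt{d/J}$ in operator norm, but $d/\sqrt J$ in Frobenius norm. The first norm controls the marginals of a Gaussian, while the second controls its overlap with another Gaussian. For $d\ll J\ll d^2$, two components can therefore agree in every low-dimensional marginal and still be almost mutually singular. Each then has $r_k\approx1$ on its own samples and behaves as if it were alone.

For $J\asymp d^2$, the log-likelihood ratios between components are asymptotically Gaussian. This closes the dynamics on the Gram matrix of the covariance errors and the log-determinants.

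### 1.4. Contributions

Our analysis applies to Algorithm 1 of [1], with its finite time step, sigma points and sampling error.

1. We prove that double counting occurs and persists for a time exponential in $d^2/J$ (Proposition 1).
2. We derive the high-dimensional limit for $J\asymp d^2$, including the repulsion between components. From it we obtain the leading bias and the sharp sample threshold (Propositions 2 and 3, Corollary 1).
3. We prove a quadratic lower bound on the size of any stable positive quadrature rule of degree two (Proposition 4).
4. We give an estimator of the same exploration integrals that has dimension-free error and restores the masses (Proposition 5).

### 1.5. Literature Review

#### 1.5.1. Kalman Methodology and Variational Inference

GMKI extends the single-Gaussian method of [2]. Che et al. [3] attribute its errors between overlapping modes to inconsistent quadrature, and propose a different scheme based on evaluation at the component means. For a related black-box scheme, [4] proves convergence under Monte Carlo noise with decreasing steps, for one Gaussian or one component per separated mode. Double counting cannot arise in that setting. We know of no earlier analysis of the masses of shared modes in high dimension.

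#### 1.5.2. Sample-Based Moment Matching

The exploration step has the form of a mixture population Monte Carlo update [5, 6]. Beh, Shadmi and Simatos [7] study the sample sizes needed to adapt Gaussian proposals in high dimension. The spectral distortion caused by one resampling step is studied in [8]. It is known that learning a Gaussian in total variation takes about $d^2$ samples [9], and this is the origin of our scale. What we determine is the effect of this error when it is fed back through an interacting mixture.

#### 1.5.3. Gaussian Integration

Our remedy uses the classical Stein and Price identities. Their use in variational inference is established [10, 11], and Arenz et al. [12] observe that estimators based only on function values scale poorly with dimension. The rank argument in Proposition 4 adapts the classical node count for cubature of degree four [13].

### 1.6. Organization

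Section 2 states the algorithm and the assumptions, Section 3 presents the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Gaussian Mixture Kalman Inversion

Throughout,
$$\alpha=1-h,\qquad \gamma=d/J,\qquad \kappa=d^2/J.$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We describe one iteration starting from $\rho=\sum_kw_k\mathcal N(m_k,C_k)$ and mark its output with primes.

### 2.1. The Exploration Step

Set
$$b_k=w_k^\alpha\det(C_k)^{h/2},\qquad f_k(z)=r_k\big(m_k+\alpha^{-1/2}C_k^{1/2}z\big)^h .$$
Let $\langle\cdot\rangle$ denote the average over $J$ standard Gaussian vectors $z$, drawn independently for each component and iteration. The algorithm computes
$$
\beta_k=\frac{\langle f_kz\rangle}{\langle f_k\rangle},\qquad 
W_k=\frac J{J-1}\left(\frac{\langle f_kzz^T\rangle}{\langle f_k\rangle}-\beta_k\beta_k^T\right),\tag{1}
$$
$$
\widehat w_k\propto b_k\langle f_k\rangle,\qquad 
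\widehat m_k=m_k+\alpha^{-1/2}C_k^{1/2}\beta_k,\qquad 
\widehat C_k=\alpha^{-1}C_k^{1/2}W_kC_k^{1/2}.\tag{2}
$$

### 2.2. The Exploitation Step

Let $d\ge4$ and $LL^T=\widehat C_k$, and write $L_j$ for the columns of $L$. Put $g_j^\pm=g(\widehat m_k\pm2L_j)-g(\widehat m_k)$. Let $B$ have columns $(g_j^+-g_j^-)/4$ and $D$ have columns $(g_j^++g_j^-)/4$. With $\Omega=BB^T+DD^T+h^{-1}I$, the sigma-point update of [1] reads
$$
m_k'=\widehat m_k-LB^T\Omega^{-1}g(\widehat m_k),\quad 
C_k'=\widehat C_k-LB^T\Omega^{-1}BL^T,\quad 
w_k'\propto\widehat w_ke^{-h\Phi_R(\widehat m_k)}.\tag{3}
$$

### 2.3. The Problem Class

We assume that there are modes $\theta_i^*$ and positive definite matrices $C_i^*$, $1\le i\le M$, with the following properties.

**(A1) Local linearity.** Put $g_i^*=g(\theta_i^*)$. There is $U_i$ with $U_i^TU_i=I$ and $U_i^Tg_i^*=0$ such that
$$
\big|g\big(\theta_i^*+(C_i^*)^{1/2}u\big)-g_i^*-U_iu\big|\le\frac{d^{-2}}{1+|g_i^*|}\qquad\text{for }|u|\le4/\sqrt\alpha .
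$$

**(A2) Separation.** Let $\delta^*_{ij}$ be the sum of the absolute logarithms of the eigenvalues of $(C_j^*)^{-1}C_i^*$. For $i\neq j$,
$$
\Delta_{ij}^2:=(\theta_i^*-\theta_j^*)^T(C_i^*+C_j^*)^{-1}(\theta_i^*-\theta_j^*)\ge d(1+\delta^*_{ij}).
$$

**(A3) Comparable masses.** The normalized Laplace masses $p_i\propto e^{-\Phi_R(\theta_i^*)}\det(C_i^*)^{1/2}$ are at least $p_{\min}>0$.

Conditions (A1) and (A2) hold for sufficiently small noise if $\mathcal G$ is smooth and the modes come from solutions of $\mathcal G(\theta)=y$ with injective Jacobian. An explicit example, for $d\ge8/\alpha$, is
$$
\mathcal G(\theta)=(|\theta_{(1)}|,\theta_{(2)},\dots,\theta_{(d)}),\quad y=(2\sqrt d,0,\dots,0),\quad \Sigma_\eta=\Sigma_0=I,\quad\theta_0=0.\tag{4}
$$
Its posterior is within $O(e^{-d})$ in total variation of an equal mixture of two Gaussians.

Component $k$ is assigned to mode $i(k)$, and mode $i$ holds $s_i\ge1$ components. Its mass at iteration $n$ is
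$$\mu_{n,i}=\sum_{k:\,i(k)=i}w_{n,k}.$$

We express each component in the *local coordinate* $u$ of its own mode, while $b_k$ keeps its original meaning. The law of (2) does not depend on the choice of square root, so we may take the symmetric root in local coordinates. The *exact start* is
$$m_{0,k}=0,\qquad C_{0,k}=I,\qquad w_{0,k}=p_{i(k)}/s_{i(k)},$$
for which $\rho_0=\sum_ip_i\mathcal N(\theta_i^*,C_i^*)$. The parameters $h$, $K$ and $p_{\min}$ are fixed, and constants may depend on them.

## 3. Theoretical Analysis

Subsections 3.1 and 3.2 determine the masses for all $J\gg d$. Subsections 3.3 and 3.4 examine two changes to the exploration step.

### 3.1. Double Counting

**Proposition 1.** *There are $c>0$ and $d_0$ such that the following holds. Assume (A1)–(A3), $d\ge d_0$ and $d/c\le J\le d^2/\log^2d$, and run GMKI from the exact start. With probability at least $1-e^{-c\kappa}$,*
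$$|m_{n,k}|+\|C_{n,k}-I\|=O(\sqrt\gamma)\qquad\text{for all }k\text{ and all }n\le e^{c\kappa}.$$
*Nevertheless, uniformly in $1\le n\le e^{c\kappa}$,*
$$
\mathbb E\left|\mu_{n,i}-\frac{s_i^{\,1-\alpha^{n-1}}p_i}{\sum_js_j^{\,1-\alpha^{n-1}}p_j}\right|=O(\sqrt\gamma).\tag{5}
$$

The proof is in Appendix B. Thus the masses move geometrically fast from $p_i$ to $s_ip_i/\sum_js_jp_j$. In example (4) with three components, they move from $(\frac12,\frac12)$ to $(\frac13,\frac23)$.

### 3.2. The Crossover

For $s\ge1$ and $q\ge0$, let $\xi_1,\dots,\xi_s$ be independent standard normal variables, and define
$$
R=\Big(1+\sum_{l=2}^se^{(\sqrt q(\xi_l-\xi_1)-q)/\alpha}\Big)^{-1},
$$
$$
A(q)=\mathbb ER^h,\qquad \chi(q)=\frac{\mathbb ER^{2h}}{A(q)^2},\qquad 
\lambda(q)=\frac s{s-1}\,\frac{\mathbb E[R^h(1-R)]}{A(q)} .
$$
Set $\lambda=0$ if $s=1$. Here $\lambda$ measures repulsion, and $\chi$ measures the loss of effective sample size.

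Write $\lambda_n=\lambda(q_n)$, $\chi_n=\chi(q_n)$ and $v_n=(1-1/s)q_n$. Starting from $q_0\ge0$, $\sigma_0=q_0$ and $\ell_0=-q_0$, iterate
$$
\begin{aligned}
q_{n+1}&=(\alpha+h\lambda_n)^2q_n+\tfrac12\alpha^2\kappa\chi_n,\\
\sigma_{n+1}&=\alpha^2\sigma_n+h\lambda_n(2\alpha+h\lambda_n)v_n+\tfrac12\alpha^2\kappa\chi_n,\\
\ell_{n+1}&=\alpha\ell_n-\tfrac{h^2}{\alpha}\lambda_n^2v_n-\tfrac12\alpha\kappa\chi_n-\tfrac h\alpha\sigma_{n+1}.
\end{aligned}\tag{6}
$$
For distinct components on one mode, these scalars represent $\frac14\|C_k-C_l\|_F^2$, $\frac12\|C_k-I\|_F^2$ and $\log\det C_k$. Let $\ell_n^{(1)}$ be the value of $\ell_n$ for $s=1$. The *effective multiplicity* of a mode is
$$
\nu_n(s,\kappa)=s\,A(q_n)^{1/h}\exp\big(\tfrac12(\ell_n-\ell_n^{(1)})\big).
$$

We allow a *symmetric start with spread $q_0$*, where $q_0$ is fixed. This means that $m_{0,k}=0$, that $w_{0,k}=\mu_{0,i(k)}/s_{i(k)}$ with all $\mu_{0,i}\ge p_{\min}$, and that $C_{0,k}=I+V_k$ with
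$$\|V_k\|=O(d^{-1/2}),\qquad\operatorname{tr}V_k=0,\qquad\tfrac12\operatorname{tr}V_kV_l=q_0\delta_{kl}.$$
The exact start is the case $q_0=0$, $\mu_0=p$.

**Proposition 2.** *Assume (A1)–(A3) and a symmetric start. Let $d\to\infty$ with $J\ge d^2/\log^2d$. For each fixed $n$, the quantities $|m_{n,k}|$, $\|C_{n,k}-I\|$ and $\mu_{n,i}-\bar\mu_{n,i}$ tend to zero in probability, where*
$$
\bar\mu_0=\mu_0,\qquad\bar\mu_{n+1,i}\propto\bar\mu_{n,i}^{\,\alpha}\,\big(p_i\,\nu_n(s_i,\kappa)\big)^h.\tag{7}
$$

So the algorithm aims at masses proportional to $p_i\nu_n(s_i,\kappa)$. Clearly $\nu_n(1,\kappa)=1$. The next result describes shared modes.

**Proposition 3.** *Let $s\ge2$.*

*(a) If $\kappa=0$, then $\nu_n\to1$ for every $q_0$, and $\nu_n\equiv1$ for $q_0=0$.*

*(b) If $q_0=0$ and $\kappa>0$ is small, then $\nu_n$ converges, and*
$$\log\nu_\infty=-\frac{\alpha(s-1)}4\sqrt{\frac{h\kappa}s}+O(\kappa).$$

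*(c) If $q_0=0$ and $\kappa\to\infty$, then $\sup_{n\ge1}|\log(\nu_n/s)|=O(\kappa e^{-\alpha^2\kappa/8})$.*

**Corollary 1.** *Assume (A1)–(A3) and the exact start, and let $d\to\infty$ with $J/d\to\infty$.*

*(a) If $J/d^2\to0$, the left side of (5) tends to zero for every fixed $n\geq 1$.*

*(b) Suppose that one mode holds a single component and another holds several. Then $\mu_n-p\to0$ in probability for every fixed $n$ if and only if $J/d^2\to\infty$.*

These three statements are proved in Appendix C.

**Remark 1.** For small $\kappa$, the long-run bias has order $\sqrt\kappa=d/\sqrt J$, rather than $\kappa$. Repulsion cancels the Kalman contraction of differences between components to first order, so noise accumulates. A shared mode is then *under*weighted, because the loss in $\det C_k$ outweighs the gain in responsibility. ◊

### 3.3. Other Quadrature Rules

One might try to remove the noise by whitening the sample and sharing it between components, or by using deterministic nodes.

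**Proposition 4.** *Let $\mathcal G$ be linear and $K\ge2$. In (1), omit the factor $J/(J-1)$ and let $\langle\cdot\rangle$ be a fixed $J$-node rule with positive weights that is exact for polynomials of degree at most two. Every mixture with positive weights and all components equal to $\rho_{\rm post}$ is then a fixed point. The Jacobian at that point has a real eigenvalue that is at least*
$$\alpha+h\,\frac{d(d+1)}{2(J-1)}.$$
*In particular, the fixed point is linearly unstable if $J\le d(d+1)/2$.*

The proof is in Appendix D.1. For $d=128$, $J=1000$ and $h=\frac12$, the eigenvalue exceeds $4.6$.

### 3.4. A Dimension-Free Exploration Step

Gaussian integration by parts gives
$$\mathbb E[f_kz]=\mathbb E\nabla f_k,\qquad \mathbb E[f_k(zz^T-I)]=\mathbb E\nabla^2f_k.$$
We may therefore replace (1) by
$$
\beta_k=\frac{\langle\nabla f_k\rangle}{\langle f_k\rangle},\qquad 
W_k=I+\frac{\langle\nabla^2f_k\rangle}{\langle f_k\rangle}-\beta_k\beta_k^T,\tag{8}
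$$
reverting to (1) if this $W_k$ is not positive definite. The derivatives, given in (12) below, involve only the current mixture. They cost $O(Kd^2)$ operations per sample, as does $f_k$ itself.

**Proposition 5.** *(a) Consider any Gaussian mixture, in the original coordinates, such that $\Lambda^{-1}C_k\preceq C_l\preceq\Lambda C_k$ and $b_l\le\Lambda b_k$ for all $l$. Then $\mathbb Ef_k\ge(K\Lambda)^{-h/\alpha}$. Moreover, $\langle f_k\rangle$, $\langle\nabla f_k\rangle$ and $\langle\nabla^2f_k\rangle$ have mean square errors $O(1/J)$ in the Euclidean and Frobenius norms. The constant depends only on $h$, $K$ and $\Lambda$.*

*(b) With (8) in place of (1), Proposition 2 holds for every sequence $J\to\infty$, with $\kappa$ replaced by $0$ in (6) and (7). Hence $\bar\mu_n-p\to0$ as $n\to\infty$ from every symmetric start.*

The proof is in Appendix D.2.

### 3.5. Summary of the Analysis

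Starting from the exact answer, and letting first $d\to\infty$ and then $n\to\infty$, we obtain the following.

| Exploration step | Sample size | Mass of mode $i$, up to normalization |
|---|---|---|
| (1) | $d\ll J\ll d^2$ | $s_ip_i$ |
| (1) | $J=d^2/\kappa$, $\kappa$ small | $p_i\big(1-\frac{\alpha(s_i-1)}4\sqrt{h\kappa/s_i}+O(\kappa)\big)$ |
| (1) | $J\gg d^2$ | $p_i$ |
| (8) | any $J\to\infty$ | $p_i$ |

## 4. Conclusion

Near well separated modes, the components of GMKI are accurate once $J\gg d$, but the masses of shared modes require $J\gg d^2$. Between these scales, the algorithm counts a mode once per component. Differentiating the responsibilities removes this restriction and still treats the forward model as a black box.

The results do not cover the initial search for modes or strongly curved modes. The experiment that prompted the question is also not known to satisfy (A1). Its value $\kappa\approx16$ lies in the crossover, where a rough evaluation of (6) gives a much smaller bias than the one plotted in [1]. We therefore do not claim that sampling noise alone explains that figure. Whether nonlinearity supplies further separation between the components remains open.

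## Appendix A. Preliminary Estimates

We use three standard facts; see [14, Proposition 5.34, Corollary 5.35 and Remark 5.40].

- **(F1)** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2a^2}$. Its variance is $O(a^2)$.
- **(F2)** The singular values of a standard Gaussian $J\times d$ matrix lie within $\sqrt d+t$ of $\sqrt J$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** For $J\ge d$ i.i.d. vectors with bounded sub-Gaussian norm, the empirical second moment has operator norm error $O_P(\sqrt{d/J})$.

Below, $c$ denotes a positive constant that may change from line to line, and $d$ is large.

### A.1. The Exploitation Step

Define
$$\Psi(P)=(\alpha P^{-1}+hI)^{-1},\qquad\mathcal T(C,W)=\Psi(C^{1/2}WC^{1/2}).$$

**Lemma 1.** *If $|\widehat m_k|\le1$ and $\|\alpha\widehat C_k-I\|\le\frac12$ for all $k$, then, in the operator and Euclidean norms,*
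$$C_k'=\mathcal T(C_k,W_k)+O(d^{-3/2}),\qquad m_k'=(I+h\widehat C_k)^{-1}\widehat m_k+O(d^{-3/2}),$$
$$
w_k'\propto w_k^\alpha\,p_{i(k)}^h\,\langle f_k\rangle\exp\big(\tfrac h2\log\det C_k-\tfrac h2|\widehat m_k|^2+O(d^{-2})\big).\tag{9}
$$

*Proof.* Drop the indices and let $\varepsilon=d^{-2}/(1+|g^*|)$. The sigma points lie in the ball of (A1), so $\|B-UL\|+\|D\|=O(\varepsilon\sqrt d)$. Also $\|\Omega^{-1}\|\le h$ and $|g(\widehat m)|\le|g^*|+2$. Replacing $B$, $D$ and $g(\widehat m)$ in (3) by $UL$, $0$ and $g^*+U\widehat m$ therefore changes $m'$ and $C'$ by $O(d^{-3/2})$. The first two formulas now follow from $U^Tg^*=0$ and
$$U^T(U\widehat CU^T+h^{-1}I)^{-1}=(\widehat C+h^{-1}I)^{-1}U^T.$$
Finally, (A1) gives $\Phi_R(\widehat m)=\Phi_R(\theta^*)+\frac12|\widehat m|^2+O(d^{-2})$, which yields (9). ∎

The map $\mathcal T$ is a noncommutative power series in $C-I$ and $W-I$. It has a scalar majorant that converges near zero and does not depend on $d$. Since $\Psi(I+E)=(I+E)(I+hE)^{-1}$,
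$$
\mathcal T(C,W)=I+\alpha(C-I)+\alpha(W-I)+\text{terms of degree at least two}.\tag{10}
$$
Consequently, on a fixed small operator norm neighborhood of $(I,I)$, the map is $\frac{1+\alpha}2$-Lipschitz in each argument. This holds for both the operator and Frobenius norms.

### A.2. Responsibilities

Fix $k$ and write $\widetilde{\mathcal N}_l=\mathcal N(m_l,C_l/\alpha)$. In (11)–(13), all components are expressed in one common coordinate system. Functions are evaluated at $m_k+\alpha^{-1/2}C_k^{1/2}z$, and expectations are over $z\sim\mathcal N(0,I)$.

We have $r_l/r_k=e^{X_l/\alpha}$, where $X_l=\log\big(b_l\widetilde{\mathcal N}_l/(b_k\widetilde{\mathcal N}_k)\big)$. Explicitly,
$$
X_l=\log\frac{b_l}{b_k}+\tfrac12\log\det(I-H_l)-\tfrac12a_l^T(I-H_l)^{-1}a_l+a_l^Tz+\tfrac12z^TH_lz,\tag{11}
$$
with
$$H_l=I-C_k^{1/2}C_l^{-1}C_k^{1/2},\qquad a_l=\sqrt\alpha\,C_k^{1/2}C_l^{-1}(m_l-m_k).$$
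Thus $f_k=F(X)$, where $F(X)=(1+\sum_{l\ne k}e^{X_l/\alpha})^{-h}$ has bounded derivatives of all orders. With $\nabla X_l=a_l+H_lz$ and sums over indices different from $k$,
$$
\begin{gathered}
\nabla f_k=\sum_lF_l\nabla X_l,\qquad 
\nabla^2f_k=\sum_lF_lH_l+\sum_{l,l'}F_{ll'}\nabla X_l\nabla X_{l'}^T,\\
F_l=-\tfrac h\alpha Fr_l,\qquad F_{ll'}=\tfrac h{\alpha^2}F\big((1+h)r_lr_{l'}-\delta_{ll'}r_l\big).
\end{gathered}\tag{12}
$$

Note that $r_l\le r_l^{\alpha/2}\le e^{X_l/2}$. Let $x_j$ be the eigenvalues of $C_k^{-1}C_l$. Computing the Gaussian integral $\mathbb Ee^{X_l/2}$ gives
$$
\mathbb Er_l\le\Big(\frac{b_l}{b_k}\Big)^{1/2}\exp\Big(-\tfrac\alpha4\big|(C_k+C_l)^{-1/2}(m_l-m_k)\big|^2-\tfrac12\sum_j\log\frac{1+x_j}{2\sqrt{x_j}}\Big).\tag{13}
$$

**Lemma 2.** *Suppose that, in local coordinates, all components satisfy*
$$|m_l|\le\tfrac12,\qquad\|C_l-I\|\le\tfrac12,\qquad|\log(w_l/w_k)|+|\log\det C_l-\log\det C_k|\le d^{2/3}.$$

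*(a) If $i(l)=i(k)$, then $\mathbb Er_l\le(b_l/b_k)^{1/2}e^{-c\|C_l-C_k\|_F^2}$.*

*(b) If $i(l)=j\ne i=i(k)$, then $\mathbb Er_l\le e^{-c\Delta_{ij}^2}\le e^{-cd}$.*

*(c) Let $f^{\mathcal S}$ be $f_k$ computed using only a set $\mathcal S\ni k$ of components, and let $r_{\rm out}=\sum_{l\notin\mathcal S}r_l$. Except with probability $3d^{11}(\mathbb Er_{\rm out})^{1/2}$,*
$$\big\langle|f_k-f^{\mathcal S}|(1+|z|^2)\big\rangle\le d^{-10}.$$

*Proof.* In (a), all $x_j$ lie in $[\frac13,3]$. The sum in (13) is therefore at least $c\sum_j(x_j-1)^2$, and $\sum_j(x_j-1)^2\ge\frac49\|C_l-C_k\|_F^2$.

In (b), the means are at distance at least $\Delta_{ij}-1$ in the norm defining $\Delta_{ij}$. The first term in the exponent of (13) is thus at most $-c\Delta_{ij}^2$. Meanwhile $|\log(b_l/b_k)|\le d^{2/3}+\delta_{ij}^*=o(\Delta_{ij}^2)$ by (A2).

In (c), $f_k=f^{\mathcal S}(1-r_{\rm out})^h$, so $|f_k-f^{\mathcal S}|\le r_{\rm out}$. Apply the Cauchy–Schwarz and Markov inequalities. ∎

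### A.3. The Scalar Functions

Take $k=1$ and $X_l^q=\sqrt q(\xi_l-\xi_1)-q$ for $2\le l\le s$, so that $r_1=R$.

**Lemma 3.** *For $s\ge2$, the functions $A,\lambda,\chi$ are smooth on $[0,\infty)$, and*
$$
\sum_l\mathbb EF_l(X^q)=\sum_{l,l'}(1+\delta_{ll'})\,\mathbb EF_{ll'}(X^q)=-2\frac{dA}{dq}=-\frac h\alpha\Big(1-\frac1s\Big)A\lambda.\tag{14}
$$
*Moreover:*

- *$A(0)=s^{-h}$ and $\chi(0)=1$, and $A$ is strictly increasing.*
- *$0<\lambda<1$ for $q>0$, and $\lambda=1-q/(s\alpha^2)+O(q^2)$ near zero.*
- *Each of $1-A$, $\lambda$ and $\chi-1$ is nonnegative and $O(e^{-q/4})$.*

*Proof.* For $\psi$ with bounded derivatives,
$$\frac d{dq}\mathbb E\psi(X^q)=\mathbb E\Big[-\sum_l\psi_l+\tfrac12\sum_{l,l'}(1+\delta_{ll'})\psi_{ll'}\Big].\tag{15}$$
Iterating this identity gives smoothness.

Put
$$P_l=e^{\sqrt q\xi_l-q/2},\qquad\phi=\Big(\sum_{l=1}^sP_l^{1/\alpha}\Big)^\alpha,\qquad\varrho_l=(P_l/\phi)^{1/\alpha},\qquad S=\sum_{l=1}^s\varrho_l^2.$$
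Weighting by $P_1$ shifts $\xi_1$ by $\sqrt q$, and $P_1\varrho_1^h=\phi\varrho_1$. Hence $\mathbb E[R^h\psi(r)]=\mathbb E[\phi\varrho_1\psi(\varrho)]$ for bounded $\psi$. Averaging over the distinguished label gives
$$sA=\mathbb E\phi,\qquad s\,\mathbb E[R^h(1-R)]=\mathbb E[\phi(1-S)].$$
By (12), the first sum in (14) equals $-\frac h{\alpha s}\mathbb E[\phi(1-S)]$. The second equals
$$
\frac h{\alpha^2}\mathbb E\Big[\phi\varrho_1\big((1+h)(1-2\varrho_1+S)-2(1-\varrho_1)\big)\Big]
=\frac{h(h-1)}{\alpha^2s}\mathbb E[\phi(1-S)],
$$
which is the same number. With (15), this proves (14) and the monotonicity of $A$.

We also obtain $\lambda=\frac s{s-1}\mathbb E[\phi(1-S)]/\mathbb E\phi$. For $q>0$ we have $1/s<S<1$ almost surely, so $0<\lambda<1$. The expansion of $\lambda$ follows from smoothness and
$$S=\frac1s+\frac q{\alpha^2s^2}\sum_l(\xi_l-\bar\xi)^2+O_{L^2}(q^{3/2}).$$
Finally, $\mathbb E(1-R)\le\sum_l\mathbb Ee^{X_l^q/2}=(s-1)e^{-q/4}$. Together with $A\ge s^{-h}$, this gives the last bounds. ∎

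## Appendix B. Proof of Proposition 1

**Step 1: independent comparison chains.** Let $Z_{n,k}\in\mathbb R^{J\times d}$ contain the samples of component $k$ at iteration $n$. Let $\mathcal Z$ be the set of matrices whose singular values lie within $2\sqrt d$ of $\sqrt J$ and whose average row has norm at most $2\sqrt\gamma$. By (F1) and (F2), this set has probability at least $1-4e^{-d/2}$.

For small $\gamma$, the unweighted sample covariance $W(Z)$ satisfies $\|W(Z)-I\|\le6\sqrt\gamma$ on $\mathcal Z$. It is also $O(J^{-1/2})$-Lipschitz there, in Frobenius norms. By Kirszbraun's theorem, it extends to all $Z$ with the same Lipschitz constant. Project this extension onto the convex set of symmetric $W$ with $\|W-I\|\le6\sqrt\gamma$, and call the result $\overline W$. Define
$$\overline C_{0,k}=I,\qquad\overline C_{n+1,k}=\mathcal T\big(\overline C_{n,k},\overline W(Z_{n,k})\big),\qquad\bar\ell_{n,k}=\log\det\overline C_{n,k}.$$

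These chains are i.i.d. over $k$. The contraction property of $\mathcal T$ shows, uniformly in $n$, that $\|\overline C_{n,k}-I\|=O(\sqrt\gamma)$. It also shows that $\overline C_{n,k}$ is an $O(J^{-1/2})$-Lipschitz function of all past samples jointly. Hence $\bar\ell_{n,k}$ is $O(\sqrt\gamma)$-Lipschitz. By (F1) and $\kappa/\gamma=d$,
$$
\mathbb E|\bar\ell_{n,k}-\bar\ell_{n,l}|=O(\sqrt\gamma),\qquad 
\mathbb P\big(|\bar\ell_{n,k}-\bar\ell_{n,l}|>\sqrt\kappa\big)\le2e^{-cd}.\tag{16}
$$

**Step 2: the chains separate.** For $k\ne l$, iterating (10) gives
$$
\overline C_{n,k}-\overline C_{n,l}=\sum_{t<n}\alpha^{n-t}\big(\overline W(Z_{t,k})-\overline W(Z_{t,l})\big)+E_n .
$$
Here $\|E_n\|=O(\gamma)$, so $\|E_n\|_F=O(\sqrt{\gamma\kappa})$.

The differences in the sum are independent and centered. With $W$ in place of $\overline W$, each has expected squared Frobenius norm $2d(d+1)/(J-1)\ge2\kappa$. The complement of $\mathcal Z$ contributes an exponentially small amount, by Cauchy–Schwarz. With $\overline W$, the expectation is therefore at least $\kappa$.

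For $n\ge1$, the $L^2$ norm of $\|\overline C_{n,k}-\overline C_{n,l}\|_F$ is thus at least $(\alpha-O(\sqrt\gamma))\sqrt\kappa$. This variable is $O(J^{-1/2})$-Lipschitz, so for small $\gamma$ (F1) gives
$$
\mathbb P\big(\|\overline C_{n,k}-\overline C_{n,l}\|_F<\tfrac12\alpha\sqrt\kappa\big)\le2e^{-cd^2}.\tag{17}
$$

**Step 3: coupling.** Put $Y_{n,k}=\frac h2\sum_{t<n}\alpha^{n-1-t}\bar\ell_{t,k}$. We prove by induction on $n\ge1$ that
$$
\begin{gathered}
\|C_{n,k}-\overline C_{n,k}\|=O(d^{-3/2}),\qquad|m_{n,k}|=O(\sqrt\gamma),\\
\log w_{n,k}=\log p_{i(k)}-\alpha^{n-1}\log s_{i(k)}+Y_{n,k}+\mathrm{const}_n+O(\sqrt\gamma),
\end{gathered}\tag{18}
$$
with uniform constants, after discarding an event of probability $O(e^{-c\kappa})$ at each step. Since $\kappa\le d$, we may discard the events in (16) and (17), and the events $Z_{n,k}\notin\mathcal Z$.

At $n=0$, apply Lemma 2(b,c) with $\mathcal S$ the set of components on mode $i(k)$. Then $f^{\mathcal S}\equiv s_{i(k)}^{-h}$.

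At $n\ge1$, (16) and (18) show that the log-weights, and the local log-determinants, differ between components by $O(\sqrt\kappa)$. By (17) and (18), $\|C_{n,k}-C_{n,l}\|_F\ge\alpha\sqrt\kappa/3$. Lemma 2(a,b) therefore gives $\mathbb Er_l\le e^{-c\kappa}$ for all $l\ne k$. Apply Lemma 2(c) with $\mathcal S=\{k\}$, for which $f^{\mathcal S}\equiv1$. The factor $d^{11}$ is absorbed because $\kappa\ge\log^2d$.

In both cases $f^{\mathcal S}$ is constant, so
$$\langle f_k\rangle=f^{\mathcal S}+O(d^{-10}),\qquad|\beta_k|=O(\sqrt\gamma),\qquad\|W_k-\overline W(Z_{n,k})\|=O(d^{-10}).$$
Lemma 1 now gives
$$
\begin{aligned}
\|C_{n+1,k}-\overline C_{n+1,k}\|&\le\tfrac{1+\alpha}2\|C_{n,k}-\overline C_{n,k}\|+O(d^{-3/2}),\\
|m_{n+1,k}|&\le(1+h/2)^{-1}|m_{n,k}|+O(\sqrt\gamma).
\end{aligned}
$$
These contractions propagate the first line of (18). That line implies $\log\det C_{n,k}-\bar\ell_{n,k}=O(d^{-1/2})=O(\sqrt\gamma)$. The second line then follows from (9), which multiplies the previous error by $\alpha$.

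A union bound gives (18) for all $n\le e^{c\kappa}$ with probability at least $1-e^{-c\kappa}$, after decreasing $c$. Finally, $\mathbb E|Y_{n,k}-Y_{n,l}|=O(\sqrt\gamma)$ by (16), and $e^{-c\kappa}=O(\sqrt\gamma)$. Normalizing the weights and summing over each mode gives (5). ∎

## Appendix C. The Crossover

### C.1. Proof of Proposition 2

Call a random variable *moderate* if it is $O_P((1+\kappa)^a)$ for some $a$. Write $Y\approx Y'$ if $(1+\kappa)^a(Y-Y')\to0$ in probability for every $a$. For matrices, $\approx$ refers to the Frobenius norm. Since $\kappa\le\log^2d$, every negative power of $d$ is $\approx0$. For fixed $n$, the solution of (6) and $\log\bar\mu_{n,i}$ are moderate, by Lemma 3.

Write $V_k=C_k-I$ and suppress $n$. We prove inductively that, for $k,l$ on the same mode $i$,
$$
\begin{gathered}
|m_k|\approx0,\qquad\|V_k\|\approx0,\qquad\tfrac12\operatorname{tr}V_kV_l\approx\sigma-q(1-\delta_{kl}),\\
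\log\det C_k\approx\ell,\qquad\log w_k\approx\log(\bar\mu_i/s_i).
\end{gathered}\tag{19}
$$
This holds initially. Assume it at some step and condition on the current mixture. By Lemma 2(b,c), deleting the other modes from $f_k$ changes the averages in (1) by at most $d^{-10}$, with probability tending to one. We do so, and write $f=f_k$, $s=s_i$ and $\overline V=s^{-1}\sum_lV_l$.

**Step 1: Gaussian log-likelihood ratios.** For $l,l'\ne k$, (19) gives
$$|a_l|\approx0,\qquad\|H_l\|\approx0,\qquad H_l\approx V_l-V_k,\qquad\tfrac12\operatorname{tr}H_lH_{l'}\approx q(1+\delta_{ll'}).$$
We have $\log\det(I-H_l)=\log\det C_k-\log\det C_l\approx0$. Expanding the logarithm therefore yields
$$\operatorname{tr}H_l\approx-\tfrac12\|H_l\|_F^2\approx-2q.$$
By (11), $X_l$ differs from $-q+Y_l$ by a quantity whose $L^2$ norm is $\approx0$, where $Y_l=\frac12(z^TH_lz-\operatorname{tr}H_l)$. The variance of $z^TH_lH_{l'}z$ is at most $2\|H_l\|^2\|H_{l'}\|_F^2$, so
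$$\mathbb E\big|\tfrac12z^TH_lH_{l'}z-q(1+\delta_{ll'})\big|\approx0.\tag{20}$$

We now use the standard Gaussian interpolation argument [15]. Let $N$ be an independent centered Gaussian vector with covariance $q(1+\delta_{ll'})$. Integration by parts gives $\mathbb E[Y_l\varphi(z)]=\frac12\mathbb E[(H_lz)^T\nabla\varphi]$, and hence
$$
\frac d{dt}\mathbb E\psi(\sqrt t\,Y+\sqrt{1-t}\,N)=\frac12\sum_{l,l'}\mathbb E\Big[\psi_{ll'}\big(\tfrac12z^TH_lH_{l'}z-q(1+\delta_{ll'})\big)\Big].
$$
By (20), $\mathbb E\psi(X)\approx\mathbb E\psi(X^q)$ whenever $\psi$ has bounded first and second derivatives. In particular,
$$\mathbb Ef\approx A,\qquad\mathbb Ef^2\approx A^2\chi,\qquad\mathbb EF_l\approx-\frac{hA\lambda}{\alpha s}.$$

**Step 2: the exact integrals.** For bounded $\varphi$, both $|\mathbb E[\varphi z]|$ and $\|\mathbb E[\varphi zz^T]\|$ are at most $\sup|\varphi|$. By (12), it follows that $|\mathbb E[fz]|=|\mathbb E\nabla f|\approx0$. It also follows that $H_l\,\mathbb E[F_{ll'}zz^T]\,H_{l'}\approx0$. The terms of $\mathbb E\nabla^2f$ that contain some $a_l$ have nuclear norm $\approx0$.

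Thus $G:=\mathbb E[f(zz^T-I)]=\mathbb E\nabla^2f$ satisfies
$$G\approx A\,\frac{h\lambda}\alpha(V_k-\overline V).$$
The trace needs a separate computation. By (12), (20) and (14),
$$\operatorname{tr}G\approx-2q\sum_l\mathbb EF_l(X^q)+2q\sum_{l,l'}(1+\delta_{ll'})\mathbb EF_{ll'}(X^q)=0.$$

**Step 3: the sampling error.** The mean square errors of $\langle f\rangle$ and $\langle fz\rangle$ are at most $1/J$ and $d/J$. Hence $\langle f\rangle\approx A$ and $|\beta_k|\approx0$. Write
$$\Xi_k=\langle f(zz^T-I)\rangle-G=\frac1J\sum_j\zeta_j,$$
where the $\zeta_j$ are i.i.d. and centered. Applying (F3) to $\sqrt f\,z$ gives $\|\Xi_k\|\approx0$.

For any fixed symmetric matrix $P$,
$$\mathbb E(\operatorname{tr}P\zeta_j)^2\le\mathbb E(z^TPz-\operatorname{tr}P)^2=2\|P\|_F^2.\tag{21}$$
Therefore $\operatorname{tr}\Xi_k\approx0$ and $\operatorname{tr}\Xi_kV_l\approx0$.

Next expand $\|\Xi_k\|_F^2=J^{-2}\sum_{j,j'}\operatorname{tr}\zeta_j\zeta_{j'}$, and use $\|zz^T-I\|_F^2=d^2+O_{L^2}(d^{3/2})$. The diagonal part has mean $\approx\kappa\mathbb Ef^2$ and variance $O(\kappa^2/J)$. By (21), the off-diagonal part has second moment $O(\kappa/J)$. Thus
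$$\|\Xi_k\|_F^2\approx\kappa A^2\chi.$$
For $l\ne k$, independence and (21) give $\operatorname{tr}\Xi_k\Xi_l\approx0$. Substituting into (1),
$$
W_k-I\approx\frac{h\lambda}\alpha(V_k-\overline V)+\frac{\Xi_k}A,\qquad\|W_k-I\|\approx0,\qquad\operatorname{tr}(W_k-I)\approx0.\tag{22}
$$

**Step 4: the new mixture.** Lemma 1 and (10) give $|m_k'|\approx0$, $\|V_k'\|\approx0$ and
$$V_k'\approx\alpha V_k+h\lambda(V_k-\overline V)+\alpha\Xi_k/A.$$
Consequently,
$$
\tfrac12\operatorname{tr}V_k'V_l'\approx\tfrac{\alpha^2}2\operatorname{tr}V_kV_l+h\lambda(2\alpha+h\lambda)\,q\Big(\delta_{kl}-\frac1s\Big)+\tfrac12\alpha^2\kappa\chi\,\delta_{kl}.
$$
This gives the first two lines of (6).

By (22),
$$\log\det W_k\approx-\tfrac12\|W_k-I\|_F^2\approx-(h\lambda/\alpha)^2v-\tfrac12\kappa\chi.$$
Put $P=\alpha\widehat C_k$. Then $\log\det P=\log\det C_k+\log\det W_k$ and $\frac12\|P-I\|_F^2\approx\sigma'/\alpha^2$. Expanding eigenvalue by eigenvalue,
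$$\log\det\Psi(P)=\alpha\log\det P-\tfrac{\alpha h}2\|P-I\|_F^2+O\big(\|P-I\|\,\|P-I\|_F^2\big).$$
The error in Lemma 1 changes the log-determinant by $O(d^{-1/2})$. This gives the third line of (6).

Finally, (9) shows that $w_k'$ is proportional to $(\bar\mu_i/s)^\alpha p_i^hAe^{h\ell/2}$, up to an error $\approx0$ in the logarithm. Multiplying by $s$ and dividing by the common factor $e^{h\ell^{(1)}/2}$ gives (7). This completes the induction. ∎

### C.2. Proof of Proposition 3

(a) For $\kappa=0$, the sequence $q_n$ is nonincreasing. Its limit is zero because $\lambda(q)<1$ for $q>0$. The stable linear recursions for $\sigma_n$ and $\ell_n$ then tend to zero, as does $\ell_n^{(1)}$. Since $sA(0)^{1/h}=1$, we get $\nu_n\to1$. If $q_0=0$, all these sequences vanish identically.

(b) The map $q_n\mapsto q_{n+1}$ has derivative $1$ at $q=\kappa=0$. Fix a small $\varepsilon>0$. For small $\kappa$, the map is increasing on $[0,\varepsilon]$. It sends this interval into itself, since $\lambda(\varepsilon)<1$. Hence $q_n$ increases to a fixed point $q$, and $\sigma_n,\ell_n$ converge too. By Lemma 3,
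$$\frac{2h}{s\alpha^2}q^2\big(1+O(q)\big)=\frac{\alpha^2\kappa}2,\qquad\text{so}\qquad q=\frac{\alpha^2}2\sqrt{\frac{s\kappa}h}+O(\kappa).$$
The other two equations of (6) give, up to $O(\kappa)$,
$$\sigma=v,\qquad\ell=-\frac{(1+h)v}\alpha,\qquad\ell^{(1)}=0.$$
By (14), $\log(sA^{1/h})=v/(2\alpha)+O(\kappa)$. Therefore $\log\nu_\infty=-hv/(2\alpha)+O(\kappa)$, which is the claim.

(c) Let $\varepsilon=\kappa e^{-\alpha^2\kappa/8}$. For $n\ge1$ we have $q_n\ge\alpha^2\kappa/2$. By Lemma 3, each of $1-A(q_n)$, $\lambda_nv_n$ and $\kappa(\chi_n-1)$ is $O(\varepsilon)$. The last two vanish at $n=0$. The differences between $(\sigma_n,\ell_n)$ and their values for $s=1$ thus solve stable linear recursions with zero initial data and forcing $O(\varepsilon)$. They are therefore $O(\varepsilon)$ uniformly in $n$. ∎

### C.3. Proof of Corollary 1

Part (a) follows from Proposition 1 along subsequences with $\kappa\ge\log^2d$. Along the remaining subsequences, it follows from Propositions 2 and 3(c) together with $\nu_0=1$.

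For (b), if $\kappa\to0$, use Propositions 2 and 3(a) and the continuity of (6) in $\kappa$. Otherwise, pass to a subsequence on which $\kappa\to\kappa_*\in(0,\infty]$. If $\kappa_*=\infty$, part (a) shows that $\mu_2$ stays away from $p$. If $\kappa_*<\infty$, note that $\ell_1=\ell_1^{(1)}$. Since $A$ is strictly increasing,
$$\nu_1(s,\kappa_*)=sA(\alpha^2\kappa_*/2)^{1/h}\in(1,s)\qquad\text{for }s\ge2.$$
As $\nu_1(1,\kappa_*)=1$, (7) again keeps $\mu_2$ away from $p$. ∎

## Appendix D. Modified Exploration Steps

### D.1. Proof of Proposition 4

For linear $\mathcal G$, Lemma 1 is exact. When all components equal the posterior, each $f_k$ is the constant $w_k^h$. Then $\beta_k=0$ and $W_k=I$, and (9) shows that the mixture is fixed. Another smooth choice of square root only rotates the nodes in local coordinates, which preserves their exactness.

In the Euclidean space of pairs consisting of a vector and a symmetric matrix, set
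$$u_k=\Big(\sqrt\alpha\,m_k,\frac{C_k-I}{\sqrt2}\Big),\qquad\tau(z)=\Big(z,\frac{zz^T-I}{\sqrt2}\Big),\qquad\Gamma=\langle\tau\otimes\tau\rangle.$$
Exactness means $\langle\tau\rangle=0$. To first order, (11) reads $X_l=\mathrm{const}+(u_l-u_k)\cdot\tau$. Hence, again to first order,
$$\frac{f_k}{\langle f_k\rangle}=1+\frac h\alpha\Big(u_k-\sum_lw_lu_l\Big)\cdot\tau.$$
By (1), (10) and Lemma 1, the linearized update is $u_k'=\alpha u_k+h\Gamma(u_k-\sum_lw_lu_l)$. In particular,
$$u_1'-u_2'=(\alpha I+h\Gamma)(u_1-u_2).$$
Every eigenvalue of $\alpha I+h\Gamma$ is therefore an eigenvalue of the Jacobian.

The matrix $\Gamma$ is positive semidefinite, and its rank is at most $J-1$ because $\langle\tau\rangle=0$. By Jensen's inequality,
$$\operatorname{tr}\Gamma=\tfrac12\langle|z|^4+d\rangle\ge\tfrac12d(d+1).$$
Its largest eigenvalue is thus at least $d(d+1)/(2(J-1))$. ∎

### D.2. Proof of Proposition 5

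(a) We have $r_k^{-\alpha}\le1+\sum_{l\ne k}e^{X_l}$ and $\mathbb Ee^{X_l}=b_l/b_k$. Thus $\mathbb Er_k^{-\alpha}\le K\Lambda$, and Jensen's inequality gives the lower bound on $\mathbb Ef_k$.

Put $D_l=\|H_l\|_F^2+|a_l|^2$. The hypotheses and (13) give $\mathbb Er_l\le\Lambda^{1/2}e^{-cD_l}$, with $c$ depending only on $h$ and $\Lambda$. By (12),
$$|\nabla f_k|^2+\|\nabla^2f_k\|_F^2=O\Big(\sum_lr_l\big(D_l+|\nabla X_l|^2+|\nabla X_l|^4\big)\Big).$$
Since $\nabla X_l$ is Gaussian, $\mathbb E|\nabla X_l|^8=O(D_l^4)$. By Cauchy–Schwarz, the expectation of the right side is
$$O\Big(\sum_le^{-cD_l/2}(D_l+D_l^2)\Big)=O(1).$$
Averaging $J$ independent samples proves (a).

(b) Repeat Appendix C.1 with $\kappa=0$. Now "moderate" means $O_P(1)$ and "$\approx0$" means $o_P(1)$. Only two points change.

First, the other modes must also be deleted from the derivatives. Let $\mathcal S$ be the set of components on mode $i=i(k)$. Deletion changes $F$ and each responsibility by at most $r_{\rm out}$. By (12), it changes $\nabla f_k$, and $\nabla^2f_k$ in operator norm, by
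$$O\Big(\sum_{l\notin\mathcal S}r_l\sum_{l'\in\mathcal S\cup\{l\}}\big(1+\|H_{l'}\|+|\nabla X_{l'}|^2\big)\Big).$$
For $l$ on mode $j$, we have $\|H_l\|+|a_l|=O(e^{\delta_{ij}^*}\Delta_{ij})$, and $\delta_{ij}^*\le\Delta_{ij}^2/d$. Lemma 2(b) and Cauchy–Schwarz therefore bound the expected change by $O(e^{-cd})$.

Second, in Step 3 we now have $\Xi_k=\langle\nabla^2f\rangle-G$. The quantities $\|H_l\|_F$, $\operatorname{tr}H_l$ and $|a_l|$ are $O_P(1)$. By (12), so are the conditional second moments of $|\nabla f|$, $\|\nabla^2f\|_F$ and $\operatorname{tr}\nabla^2f$. Hence
$$|\langle\nabla f\rangle-\mathbb E\nabla f|+\|\Xi_k\|_F+|\operatorname{tr}\Xi_k|=O_P(J^{-1/2}).$$
Thus $|\beta_k|\approx0$, and (22) holds with $\Xi_k\approx0$. In particular, $W_k$ is positive definite with probability tending to one. Step 4 gives (6) and (7) with $\kappa=0$. The last assertion follows from Proposition 3(a), since (7) contracts log-ratios of masses by the factor $\alpha$. ∎
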